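# The Sharp Threshold for Strong Consistency in Sparse Inhomogeneous Planted Partition Models with Three or More Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when every node can be classified correctly in a planted partition model with a fixed number $K\ge3$ of equally likely communities. Each pair of nodes has its own known within-community and between-community edge probability. We assume that these probabilities tend to zero, that expected degrees are polylogarithmic, and that the network has no bottleneck of sublogarithmic size. No spectral gap, low-rank structure or geometry is required. Keep each node with probability $2/K$, and join each pair with probability equal to the squared Hellinger distance between its two edge laws. We prove that the threshold for exact recovery is the connectivity threshold of this random graph. Maximum likelihood attains it, although we give no polynomial-time algorithm. We also obtain matching conditions for almost sure recovery along a sequence of independent networks. The threshold depends on node separators, and in general neither degrees nor edge cuts predict it.

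## 1 Introduction

A network with communities is commonly described by the stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983), or by its degree-corrected version (Karrer and Newman, 2011). A classifier is *strongly consistent*, or achieves *exact recovery*, if it labels all $n$ nodes correctly with probability tending to one (Bickel and Chen, 2009). Su, Wang and Zhang (2020) prove an almost sure form of this property for spectral clustering. They allow more than two communities and edge probabilities of different orders. Their conditions involve the minimal degree and the $K$th eigenvalue of the population Laplacian, and they note that their constants are not optimal. This leaves a basic question: which feature of a heterogeneous network with $K$ communities decides whether strong consistency is possible?

Sharp answers are known for particular forms of heterogeneity. Abbe, Bandeira and Hall (2016), Mossel, Neeman and Sly (2016) and Abbe and Sandon (2015) treat the ordinary SBM. Arts (2026) studies a degree-corrected model. Gaudio, Guan, Niu and Wei (2024), Gaudio and Jin (2026) and Hoeneveld, Otto and Sala (2026) treat spatial models. In these papers the decisive quantity is the difficulty of classifying one node when all other labels are known. For arbitrary graphs, Abbe, Bandeira, Bracher and Singer (2014) give a necessary condition and a sufficient condition for two communities. The gap between them depends on the expansion of the graph.

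Our aim is a sharp threshold for $K\ge3$ communities in a sparse network of essentially arbitrary shape. There is a simple obstruction. If the informative pairs inside the union of two communities do not connect that union, then the two labels can be exchanged on one component. We show that, under the assumptions of Section 2, this obstruction alone determines the threshold. A node lies in the union with probability $2/K$, and a pair acts as if it were informative with probability equal to a squared Hellinger distance. The threshold is therefore that of a site-bond percolation.

The closest earlier work is Chen, Suh and Goldsmith (2016), who recover group-valued labels from noisy differences on a general graph. Our results differ in three respects.

First, an edge in a block model reflects only whether two labels are equal. For $K\ge3$ this does not determine their difference, and the competing labelings have no group structure. Connectivity of all two-community subgraphs does not even imply identifiability (Example 2.1).

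Second, the answer is different. Their criteria involve edge cuts. In our model recovery can fail although every edge cut carries far more than $\log n$ units of information (Example 4.2).

Third, their conditions match up to constant factors on a class of homogeneous graphs. Ours match up to a factor $1\pm\varepsilon$, and homogeneity is not needed.

Comparisons between inference and percolation appear in Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020), who prove one-sided bounds for partial recovery. The obstruction above is the Kempe exchange of graph coloring; see Harary, Hedetniemi and Robinson (1969). Other borrowed techniques are credited in Section 5.

Section 2 gives the model and the main results. Section 3 treats almost sure recovery and weighted networks. Section 4 contains examples, Section 5 outlines the proofs, and Section 6 concludes. Complete proofs are in the appendix.

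*Notation.* Let $V=\{1,\dots,n\}$ and $\ell=\log n$. For pair weights $h_e$ and a set $F$ of pairs, $h(F)=\sum_{e\in F}h_e$. We write $h(v,S)=\sum_{u\in S\setminus\{v\}}h_{uv}$, and $h(S,S')$ for the weight between disjoint sets. The set $\partial S$ consists of the pairs with exactly one end in $S$. A term $n^{-\omega(1)}$ is eventually smaller than every fixed power of $1/n$.

## 2 Strong consistency in inhomogeneous planted partition models

### 2.1 Basic setup

Node $i$ has a label $z_i\in[K]=\{1,\dots,K\}$, and $V_a=\{i:z_i=a\}$. Given $z$, the edges $A_{ij}$, $i<j$, are independent, with
$$
P(A_{ij}=1\mid z)=\begin{cases}p_{ij},&z_i=z_j,\\ q_{ij},&z_i\ne z_j.\end{cases}
$$
The arrays $(p_{ij})$ and $(q_{ij})$ are known and may depend on $n$. They can encode degree corrections, distances, covariates or unobserved pairs, and the sign of $p_{ij}-q_{ij}$ may vary. Put
$$
h_{ij}=-\log\Big(\sqrt{p_{ij}q_{ij}}+\sqrt{(1-p_{ij})(1-q_{ij})}\Big),\qquad d_i=h(i,V).
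$$
Thus $1-e^{-h_{ij}}$ is the squared Hellinger distance between the two laws of $A_{ij}$.

The risk $R_n(\hat z)$ of an estimator is the probability that $\hat z$ and $z$ induce different partitions. Let $\hat z^{ML}$ be any maximizer of the likelihood over $[K]^n$.

**Assumption 1.** $K\ge3$ is fixed, and the labels are independent and uniform on $[K]$.

**Assumption 2.** $\max_{ij}h_{ij}\to0$, and $\max_id_i\le(\log n)^{C_1}$ for a constant $C_1$.

Assumption 2 holds whenever the edge probabilities tend to zero uniformly and the expected degrees are polylogarithmic.

Define the *mixed connectivity*
$$
\mu_n=\min\{|Y|+h(S,S')\},
$$
where the minimum is over partitions $V=S\cup Y\cup S'$ with $S$ and $S'$ nonempty. In particular $\mu_n\le\min_id_i$.

**Assumption 3.** $\mu_n\ge c_1\log n$ for a constant $c_1>0$.

The constant $c_1$ may be arbitrarily small. We show below that Assumption 3 is necessary for a polynomially small risk.

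### 2.2 Identification of the communities

Let $\rho=2/K$. For $0<t\le K/2$, declare each node *open* with probability $t\rho$, and each pair $e$ a *bond* with probability $1-e^{-th_e}$, all independently. Let $\mathcal G$ be the event that the open nodes form a connected dominating set. This means that they are nonempty, that they are connected by bonds among themselves, and that every other node has a bond to one of them. Set
$$
\delta_n(t)=P(\mathcal G^c).
$$
The event $\mathcal G$ is increasing, so $\delta_n$ is nonincreasing. We require domination only for this monotonicity. It changes the failure probability by a constant factor, as the proof of the next theorem shows.

**Theorem 2.1.** *Suppose Assumption 1 holds, $n\ge2$, and all $h_{ij}\le1$. For $\varepsilon\in(0,1/4]$ there is $\kappa=\kappa(K,\varepsilon)>0$ such that every estimator satisfies*
$$
R_n(\hat z)\ge\kappa\,\delta_n(1+\varepsilon).
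$$

Take a partition attaining $\mu_n$. Close $Y$, open one node in each of $S$ and $S'$, and put no bond between them. This gives $R_n(\hat z)\ge ce^{-C\mu_n}$, which justifies the remark after Assumption 3.

The converse of Theorem 2.1 cannot hold for each labeling separately.

**Example 2.1.** Let $K=3$. Take six towns indexed by the permutations $\pi$ of $\{1,2,3\}$. Each contains all three labels, and all pairs within a town are informative. For each $\pi$ and each transposition $(ab)$, add brokers linked to all nodes of the towns $\pi$ and $\pi\circ(ab)$. Give these brokers the remaining label $c$. All other pairs have $h_{ij}=0$.

Any two transpositions generate the group, so the union of any two communities is connected. Now relabel each town $\pi$ by $\pi$, and give the brokers above the label $\pi(c)$. The partition changes, but the likelihood does not.

### 2.3 Strong consistency of maximum likelihood

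When the labels are random, such obstructions do not affect the threshold.

**Theorem 2.2.** *Suppose Assumptions 1–3 hold. Fix $\varepsilon\in(0,1/4]$ and $\gamma>0$. For $n$ sufficiently large,*
$$
R_n(\hat z^{ML})\le\delta_n(1-\varepsilon)+n^{-\gamma}.
$$
*If also $\delta_n(1-\varepsilon)\le1/2$, then $R_n(\hat z^{ML})\le e^{-\sqrt{\log n}}$.*

Define the percolation threshold
$$
t_n=\inf\{t\in(0,K/2]:\delta_n(t)\le1/2\},\qquad\inf\emptyset=\infty .
$$

**Corollary 2.1.** *Suppose Assumptions 1–3 hold. If $\limsup t_n<1$, then maximum likelihood is strongly consistent. If $\limsup t_n>1$, then no estimator is strongly consistent.*

The threshold can be estimated for any given design by simulation, since checking $\mathcal G$ takes one graph search.

## 3 Extensions

### 3.1 Almost sure recovery

The same percolation governs the almost sure notion used by Su, Wang and Zhang (2020).

**Corollary 3.1.** *Suppose Assumptions 1–3 hold, and let $\varepsilon\in(0,1/4]$.*

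1. *If $\sum_n\delta_n(1-\varepsilon)<\infty$, then almost surely $\hat z^{ML}$ recovers the partition for all large $n$. This holds for every joint law of the networks.*
2. *If $\sum_n\delta_n(1+\varepsilon)=\infty$ and the labeled networks are independent across $n$, then almost surely any sequence of estimators, each based on its own network, fails infinitely often.*

### 3.2 Weighted networks

Let $A_e$ have an arbitrary known law $P_e^+$ within communities and $P_e^-$ between them. Put $h_e=-\log\int\sqrt{dP_e^+\,dP_e^-}$.

**Corollary 3.2.** *With this definition of $h_e$, Theorems 2.1 and 2.2 and Corollaries 2.1 and 3.1 hold as stated.*

## 4 Examples

**Example 4.1 (the standard model).** Let $p_{ij}=a\ell/n$ and $q_{ij}=b\ell/n$ with $a\neq b$. Then $d_i\sim J\ell$, where $J=(\sqrt a-\sqrt b)^2/2$. The Erdős–Rényi connectivity threshold is at $t^2\rho J=1$. Corollary 2.1 therefore gives the known boundary $(\sqrt a-\sqrt b)^2=K$.

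**Example 4.2 (a chain of towns).** Fix $\chi\in(0,1)$ and $x,y\ge0$ with $x+y>0$. Arrange $\lfloor n^\chi\rfloor$ towns of nearly equal size along a path. Within a town the weights are constant, with total $\ell^2$ at each node. Consecutive towns are linked in two ways:

- direct pairs of equal weight, with total weight $x\ell$;
- $\lfloor y\ell\rfloor$ brokers, each with weight $\ell^2$ spread evenly over each of the two towns.

All other weights vanish. Assumptions 2 and 3 hold.

Fix $t$ near one. Except with probability $n^{-\omega(1)}$, each town has a fraction $t\rho+o(1)$ of open nodes, and these are connected and dominate the town and its brokers. Given the towns, the links fail independently, each with probability $n^{-\Gamma(t)+o(1)}$, where $\Gamma(t)=t^3\rho^2x-y\log(1-t\rho)$. Put
$$
\Gamma=\Gamma(1)=\frac{4x}{K^2}+y\log\frac K{K-2}.
$$
Strong consistency is impossible if $\Gamma<\chi$. It is possible if $\Gamma>\chi$, and the optimal risk is then $n^{\chi-\Gamma+o(1)}$. For independent networks, the almost sure threshold is $\Gamma=\chi+1$.

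Throughout this example, a node can be classified with error $n^{-\omega(1)}$ when the other labels are known. If $y>0$, every edge cut also has weight at least of order $\log^2n$. So neither degrees nor edge cuts detect the transition.

## 5 Proof strategy

**Lower bound.** We reveal all communities but two. If the percolation on the remaining two is disconnected, then a slightly weaker percolation has many disjoint light cuts without bonds. Tree packing, used as in Karger (2000), lets us write many of these cuts as unions of a few intervals in one ordering of the nodes. A second moment calculation then shows that making a random such cut uninformative changes the law of the data by a bounded amount.

**Comparison.** For Theorem 2.2 we start from the Bhattacharyya bound, which sums over all competitors $z'$. We describe $z'$ by its *fingerprint*, namely its restriction to a random set of nodes. Fixing a labeling on a sample is a familiar device in property testing (Goldreich, Goldwasser and Ron, 1998).

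At every other node, the fingerprint either specifies a permutation carrying $z_v$ to $z'_v$, or excludes two values of $z_v$. Lemma C.1 shows that such constraints are easiest to satisfy when they all concern the same two labels. This is the source of the site probability $2/K$.

**Counting.** A plain first moment bound fails, because closing a few shared brokers can release many pieces at once. Lemma A.2 shows that fingerprints coming from typical labelings are not overcounted in this way. Its proof merges components in rounds, following Censor-Hillel et al. (2017). Components that cannot merge are determined by a small sample of labeled brokers.

## 6 Conclusion

Under Assumptions 1–3, strong consistency with $K\ge3$ communities has the same threshold as connectivity of a percolation with site probability $2/K$ and Hellinger bond probabilities. The result is information-theoretic. We do not show that spectral clustering, or any efficient method, attains the threshold. Growing $K$, unequal community probabilities and general block matrices are not covered. Our upper bound also leaves out polynomially large degrees $d_i$ and pair weights that do not tend to zero.

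---

# Appendix

Constants $c,C>0$ depend only on $K,\varepsilon,c_1,C_1$ and may change between occurrences. Except in A.1, $n$ is large. Put
$$
m=\ell^{1/2},\qquad\alpha=\ell^{-1/10},\qquad\Delta=\ell^{\max(C_1,4)},\qquad r=\lceil10\log\Delta\rceil .
$$
Under $\mathbb P^T_{s,t}$, nodes in $T$ are closed, other nodes are open with probability $s$, and a pair $e$ is a bond with probability $1-e^{-th_e}$. We call $t$ the *intensity* and write $\xi$ for the open set.

The *cover number* of a set $F$ of pairs is
$$
\tau(F)=\min_{Y\subseteq V}\big\{|Y|+h(\{e\in F:e\cap Y=\emptyset\})\big\}.
$$
It is subadditive, and $\tau(F)\le h(F)$.

## A Proofs of the results in Section 2

### A.1 The lower bound

We first prove an auxiliary statement for two communities.

**Lemma A.1.** *Let $z$ be uniform on $\{\pm1\}^V$, put $x_{ij}=z_iz_j$, and let the $A_e$ be conditionally independent with laws $P_e^{x_e}$. Suppose all $h_e\le1$. Let $\delta$ be the probability that bonds at intensity $1+\varepsilon$ do not connect $V$. Then every randomized estimator of $\pm z$ errs with probability at least $\kappa_0(\varepsilon)\delta$.*

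*Proof.* **Step 1: reduction.** Assume $\delta>0$, and glue $\lceil1/\delta\rceil$ copies of the model at one node. The new graph is disconnected with probability at least $1/2$. Running an estimator on each copy and aligning signs at the common node multiplies its error by at most $2/\delta$. So it suffices to bound the error below by a constant when $\delta\ge1/2$.

**Step 2: change of measure.** Let $dQ_e=e^{h_e}\sqrt{dP_e^+dP_e^-}$ and $L_e=(dQ_e/dP_e^{x_e})(A_e)$. For a proper nonempty set $S$, let $P^S$ have density $\prod_{e\in\partial S}L_e$. Under $P^S$, flipping the labels on $S$ preserves the joint law of $(z,A)$. Every estimator therefore errs with $P^S$-probability at least $1/2$.

Let $\nu$ be a distribution on such sets, and let $\mathcal T_S$ be events with $P^S(\mathcal T_S)\ge3/4$. The variable $\int1_{\mathcal T_S}\prod_{e\in\partial S}L_e\,d\nu(S)$ has integral at least $1/4$ over the error event. By the Cauchy–Schwarz inequality,
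$$
P(\text{error})\ge\Big(16\iint\psi\,d\nu\,d\nu\Big)^{-1},\qquad
\psi(S,S')=E^S\Big[1_{\mathcal T_S}\prod_{e\in\partial S\cap\partial S'}L_e\Big].\tag{A.1}
$$
Since $E^S[L_e\mid z]\le e^{2h_e}$ for $e\in\partial S$,
$$
\psi(S,S')\le e^{2h(\partial S\cap\partial S')}.\tag{A.2}
$$

Also, $\log L_e=h_e-\frac12x_e\log(dP_e^+/dP_e^-)$. Under $P^S$, the signs $x_e$ are centered, pairwise uncorrelated, and independent of the observations on $\partial S$. Apply $uv\log^2(u/v)\le(u-v)^2$ to the square roots of the two densities. For $F\subseteq\partial S$ this gives
$$
E^S\sum_{e\in F}\log L_e=h(F),\qquad
\operatorname{Var}^S\sum_{e\in F}\log L_e\le\sum_{e\in F}2(e^{h_e}-1)\le4h(F).\tag{A.3}
$$

Let $c_0=c_0(\varepsilon)$ be large. If some cut has weight at most $c_0$, take $\nu$ to be a point mass and use (A.2). From now on, all cuts have weight greater than $c_0$.

**Step 3: many light cuts.** Put $M=8/\varepsilon$. Expose bonds at intensity $1+\varepsilon/2$, and call $S$ *isolated* if $\partial S$ contains no bond. Contract the components and apply Lemma C.6 with the remaining intensity $\varepsilon/2$. With probability at least $1/4$, there is then a partition into $k\ge2$ isolated sets with crossing weight less than $Mk\log k$. At least $k/2$ parts have boundary weight at most $4M\log k$, and $c_0<2M\log k$.

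Split according to $\log k\in[2^j,2^{j+1})$. We obtain $j\ge1$, $w=2^j\ge c_0/(4M)$ and $W=8Mw$ with the following property. With probability at least $1/(8j^2)$, there are at least $e^w/2$ disjoint isolated sets with boundary weight at most $W$. Note that $w$ is large when $c_0$ is.

**Step 4: choice of $\nu$.** Call a nonempty set *deficient* if its boundary weight is less than $\lambda=w/10$. Distinct minimal deficient sets are disjoint, because
$$
h(\partial(S\setminus S'))+h(\partial(S'\setminus S))\le h(\partial S)+h(\partial S').
$$
Suppose there are at least $e^{w/2}$ of them, and let $\nu$ be uniform on them. Each pair lies on at most two boundaries. For fixed $S$, Markov's inequality bounds the chance that the overlap $h(\partial S\cap\partial S')$ exceeds one by $2\lambda e^{-w/2}$. By (A.2), the double integral in (A.1) is at most $e^2+2\lambda e^{2\lambda-w/2}\le10$, and we are done.

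Otherwise, choose one node from each minimal deficient set and contract these nodes to a single node. The new graph has minimum cut at least $\lambda$. At least $e^w/4$ of the sets from Step 3 avoid the chosen nodes.

By the tree packing theorem (Nash-Williams, 1961), a weighted graph with minimum cut at least $\lambda$ has a random spanning tree that contains each $e$ with probability at most $2h_e/\lambda$. Each of our sets therefore crosses at most $d=320M$ tree edges with probability at least $1/2$. With probability at least $1/3$, a quarter of them do so.

Hence there is a fixed tree for which the following event has probability at least $1/(24j^2)$: there are at least $e^w/16$ disjoint isolated sets, each with boundary weight at most $W$ and crossing at most $d$ tree edges. Condition on this event, choose such a family, and let $\nu$ be the law of a uniform member. Then
$$
\nu(e\in\partial S)\le32e^{-w},\qquad
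\nu(F\subseteq\partial S)\le24j^2e^{-(1+\varepsilon/2)h(F)}.\tag{A.4}
$$
List the nodes in depth-first order, keeping the contracted nodes together. For $S$ in the support of $\nu$, the indicator of $S$ changes at most $2d$ times along this list.

**Step 5: second moment.** Define the constant $\eta$ by $(4d+1)\eta W=\varepsilon w/32$. Fix $S$, and give each node a mass equal to its weighted degree in $\partial S$. Divide the list greedily into at most $4/\eta+1$ intervals, each a singleton or of mass at most $\eta W$. Group the pairs of $\partial S$ by the intervals containing their ends. Let $\mathcal U$ be the family of unions of groups. Its size is bounded in terms of $\varepsilon$.

Let $\mathcal T_S$ be the event that $\sum_{e\in F}\log L_e\le h(F)+\eta W$ for all $F\in\mathcal U$. By (A.3) and Chebyshev's inequality, $P^S(\mathcal T_S)\ge3/4$.

A set $S'$ splits at most $2d$ intervals. Thus $\partial S\cap\partial S'$ is a disjoint union $F\cup F'$ with $F\in\mathcal U$ and $h(F')\le2d\eta W$. It follows that
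$$
\psi(S,S')\le e^{h(F)+\eta W+2h(F')}\le e^{h(F)+\varepsilon w/32}.
$$
If the overlap exceeds $w/4$, then $h(F)\ge w/8$. By (A.4), such $S'$ contribute at most $24j^2|\mathcal U|e^{-\varepsilon w/32}\le1$ to $\int\psi\,d\nu$. By (A.2), (A.4) and Markov's inequality, the others contribute at most $e^2+32We^{-w/2}\le9$. Now (A.1) gives an error of at least $1/160$. ∎

**Proof of Theorem 2.1.** Reveal $V_3,\dots,V_K$. The labels on $V_1\cup V_2$ remain independent and uniform on two values, and pairs not contained in this set are independent of them. The set contains each node independently with probability $\rho$. By Lemma A.1, $R_n(\hat z)\ge\kappa_0\delta'$, where $\delta'$ is the $\mathbb P^\emptyset_{\rho,1+\varepsilon}$-probability that the open nodes have at least two components.

The event $\mathcal G$ can fail in two other ways. First, $\xi$ may be empty. This has probability $(1-\rho)^n\le e^2\rho^{-2}\delta'$, as one sees by opening exactly two nodes.

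Second, $\xi$ may be connected but not dominating. Open the first undominated node. The result has two components and at most two preimages. So this case has probability at most $2(1-\rho)\delta'/\rho$.

By monotonicity, $\delta_n(1+\varepsilon)\le C\delta'$. ∎

### A.2 The upper bound

**Proof of Theorem 2.2.** Given $z$ and a competitor $z'$, the *type* of $v$ is $(z_v,z'_v)$. Types $(a,b)$ and $(a',b')$ *conflict* if exactly one of $a=a'$ and $b=b'$ holds. Let $D=D(z,z')$ be the total weight of pairs with conflicting types. Markov's inequality for the square root of the likelihood ratio gives
$$
P(\hat z^{ML}\text{ errs}\mid z)\le\sum_{z'}e^{-D(z,z')}.\tag{A.5}
$$
Here and below, $z'$ ranges over labelings whose partition differs from that of $z$.

**Step 1: good labelings.** Put $\beta=\varepsilon/6$, $\bar\beta=1-\beta$, $\theta=\beta/(4K)$ and $\delta_*=\delta_n(\bar\beta^3)$. Then $\delta_*\le\delta_n(1-\varepsilon/2)$. Let $T_0$ contain each node with probability $\beta$, independently of everything else. Consider three conditions.

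* **(G1)** For all $v$ and $a$, $\;h(v,V_a\cap T_0)\ge2\theta d_v$ and $h(v,V_a\setminus T_0)\ge d_v/(2K)$.
* **(G2)** For all $a\ne b$ and every division of $(V_a\cup V_b)\setminus T_0$ into two sets of more than $4m$ nodes each, the crossing pairs have cover number at least $4m$.
* **(G3)** $\mathbb P^{T_0}_{\bar\beta^2\rho,\bar\beta^3}(\mathcal G)\ge1/2$.

By Chernoff's bound, (G1) fails with probability $n^{-\omega(1)}$, since $d_v\ge c_1\ell$ and $\max h_e\to0$. By Markov's inequality, (G3) fails with probability at most $2\delta_*$.

Suppose (G2) fails for $a,b$. Keep each node of $(V_a\cup V_b)\setminus T_0$ with probability $\bar\beta^2$, and draw bonds at intensity $\bar\beta^3$. With probability at least $\beta^{4m}\bar\beta^4e^{-4m}$, a minimizing cover is deleted, both sides keep a node, and no bond joins the kept sides. Unconditionally this is the percolation defining $\delta_*$. Hence (G2) fails with probability at most $e^{Cm}\delta_*$.

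For a permutation $\sigma$ of $[K]$, put
$$
b_v(\sigma)=h\big(v,\{u:\sigma(z_u)\ne z'_u\}\big),
$$
and let $b_v^0(\sigma)$ be the same sum restricted to $u\in T_0$. Our fourth condition also depends on $z'$.

* **(G4)** $\displaystyle\sum_v\max_\sigma\Big(b_v(\sigma)-\tfrac2\beta b_v^0(\sigma)\Big)^+\le C_2\Big(1+\sum_{v\notin T_0}\min\{1,\min_\sigma b_v^0(\sigma)\}\Big)$.

The constant $C_2$, and a constant $c_2\in(0,1/2)$, come from Lemma C.7. Call $z$ *good* if (G1)–(G3) have conditional probability at least $1-c_2$ given $z$. Then
$$
P(z\text{ is not good})\le e^{Cm}\delta_*+n^{-\omega(1)}.\tag{A.6}
$$
Call $T_0$ *suitable* for $(z,z')$ if (G1)–(G4) hold. By Lemma C.7, this has probability at least $c_2$ for every good $z$ and every $z'$.

**Step 2: fingerprints.** Let $X=X(z,z')$ consist of the nodes $v$ whose conflicting pairs have weight at least $\theta d_v$. Then $|X|\le CD/\ell$. We will take $T=T_0\cup X$, and we call the nodes of $T$ *probes*.

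Fix any $(T,z_T)$ with $h(v,V_a\cap T)\ge2\theta d_v$ for all $v,a$, and put $U=V\setminus T$. A *fingerprint* is a map $f:T\to[K]$. It is *trivial* if $f=\sigma\circ z_T$ for a permutation $\sigma$. A type is *cheap* at $v\in U$ if the probes $u$ whose types $(z_u,f_u)$ conflict with it have weight less than $\theta d_v$ from $v$.

Two distinct cheap types share neither coordinate. Indeed, if $(a,b)$ shares a coordinate with another type, then every probe of label $a$ conflicts with one of the two.

Call $v$ *blocked* if it has at most $K-2$ cheap types. Otherwise its cheap types lie on the graph of a unique permutation $\sigma_v=\sigma_v^f$. These notions do not involve $z_U$.

If $X\subseteq T$ and $f=z'_T$, then every $v\in U$ has a cheap type $(z_v,z'_v)$. Hence $z$ and $f$ determine $z'$. Moreover $f$ is nontrivial, since $f=\sigma\circ z_T$ would force $z'=\sigma\circ z$.

Define two sets of *forbidden pairs*:

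- $I$ consists of the pairs of unblocked nodes in $U$ with different permutations;
- $I'$ consists of the pairs $\{v,u\}$ with $v\in U$ unblocked, $u\in T$ and $\sigma_v(z_u)\ne f_u$.

Let $\mathcal C_f$ be the decreasing event that no blocked node is open, no bond in $I$ has both ends open, and no bond in $I'$ has an open end.

On $\mathcal C_f$, bonded open nodes have the same permutation, and a probe $u$ bonded to an open $v$ has $f_u=\sigma_v(z_u)$. Therefore
$$
\mathcal C_f\subseteq\mathcal G^c\quad\text{for nontrivial }f.\tag{A.7}
$$

**Step 3: comparison with percolation.** Given $z_U$, let $\Phi_f=e^{-\bar\beta D(z,z')}$ if $f$ extends to a labeling $z'$ whose types on $U$ are all cheap. Otherwise let $\Phi_f=0$. The exponential is the probability that no conflicting pair is a bond at intensity $\bar\beta$. Condition on the bonds. The resulting constraints on $z_U$ include the following.

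* A blocked node must avoid at least two labels.
* For a bond $\{v,u\}\in I'$, the label $z_v$ must avoid the two distinct values $z_u$ and $\sigma_v^{-1}(f_u)$.
* For a bond $\{u,v\}\in I$, at least two labels $a$ have $\sigma_u(a)\ne\sigma_v(a)$. If $z_u$ is such a label, then $z_v$ must avoid $a$ and $\sigma_v^{-1}\sigma_u(a)$. The same holds with $u$ and $v$ exchanged.

Apply Lemma C.1 and average over the bonds. This gives $E_{z_U}\Phi_f\le\mathbb P^T_{\rho,\bar\beta}(\mathcal C_f)$.

Write $\mathbb Q=\mathbb P^T_{\bar\beta\rho,\bar\beta^2}$ and $\mathbb Q(\mathcal C_f)=e^{-W_f}$. Since $(1-\rho)^{\bar\beta}\le1-\bar\beta\rho$, Lemma C.3(i) gives
$$
E_{z_U}\Phi_f\le\mathbb Q(\mathcal C_f)^{1/\bar\beta}\le e^{-\beta W_f}\,\mathbb Q(\mathcal C_f).\tag{A.8}
$$

**Step 4: summation.** For an integer $W\ge m$, let $\mathcal F_W=\mathcal F_W(T,z_T)$ be the set of fingerprints $f$ for which there are an extension $z$ of $z_T$, a competitor $z'$ and a suitable $T_0$ with
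$$
T=T_0\cup X(z,z'),\qquad f=z'_T,\qquad W=\lceil D(z,z')+W_f+m\rceil .
$$
If $(T,z_T)$ violates the condition at the start of Step 2, this set is empty.

**Lemma A.2.** *There is a sequence $\eta_n\to0$ such that, for all $T$, $z_T$ and $W$,*
$$
\sum_{f\in\mathcal F_W}\mathbb Q(\mathcal C_f)\le e^{\eta_nW}\,\mathbb Q(\mathcal G^c).
$$

We prove the lemma in A.3. To apply it, fix a good $z$. Multiply each term of (A.5) by $P(T_0\text{ is suitable})/c_2\ge1$. For $T\supseteq X$,
$$
P(T_0\cup X=T)=\beta^{-|X|}P(T_0=T),\qquad\beta^{-|X|}\le e^{\beta D/2}.
$$
Also $D\ge W-1-m-W_f$. Now let $T$ have the law of $T_0$ and average over $z$. Since $\mathcal F_W$ does not depend on $z_U$,
$$
\begin{aligned}
E\Big[1\{z\text{ good}\}\sum_{z'}e^{-D}\Big]
&\le Ce^m\,E_{T,z_T}\sum_We^{-\beta W/2}\sum_{f\in\mathcal F_W}e^{\beta W_f/2}E_{z_U}\Phi_f\\
&\le Ce^m\,E_T\,\mathbb Q(\mathcal G^c)=Ce^m\delta_n(\bar\beta^2)\le Ce^m\delta_* .
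\end{aligned}
$$
The second line uses (A.8) and Lemma A.2. Together with (A.6), this gives
$$
R_n(\hat z^{ML})\le e^{C\sqrt\ell}\,\delta_n(1-\varepsilon/2)+n^{-\omega(1)}.\tag{A.9}
$$
If $\delta_n(1-\varepsilon)>1-e^{-\ell^2}$, the theorem is immediate. Otherwise, insert Lemma C.5 into (A.9). Both assertions follow because $\ell^{0.6}/\sqrt\ell\to\infty$. ∎

**Proof of Corollary 2.1.** In the first case, $\delta_n(1-\varepsilon)\le1/2$ for some $\varepsilon$ and all large $n$, so Theorem 2.2 applies. In the second, $\delta_n(1+\varepsilon)>1/2$ for some $\varepsilon$ and infinitely many $n$, so Theorem 2.1 applies. ∎

### A.3 Proof of Lemma A.2

All $o(W)$ terms below are uniform in $T,z_T,f$ and $W\ge m$.

**Step 1: auxiliary randomness.** Independently of the percolation, run $r+1$ independent rounds of the following experiment.

- Each node $y$ hosts an *anchor* with probability $\alpha$.
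- The anchor has a label $\zeta$, which equals $z_y$ if $y\in T$ and is uniform otherwise.
- Each ordered pair $(y,v)$ carries a *wire* with probability $1-e^{-\alpha h_{yv}}$.

The wires of an anchor are those leaving its host in its own round.

Call a fingerprint $g$ *compatible* if $\mathcal C_g$ holds and each anchor can be given a value $x\in[K]$ with two properties. Each of its wires to an open node $v$ has $\sigma_v^g(\zeta)=x$. Each of its wires to a probe $u$ with $z_u=\zeta$ has $g_u=x$.

Let $\mathcal N$ be the number of compatible fingerprints. We will show that every $f\in\mathcal F_W$ satisfies
$$
P\big(f\text{ is compatible and }\mathcal N\le e^{o(W)}\big)\ge e^{-o(W)}\,\mathbb Q(\mathcal C_f).\tag{A.10}
$$
The experiment does not depend on $f$. Summing (A.10) over $f$ and using (A.7) therefore proves the lemma.

Fix $f$, and fix $z,z',T_0$ witnessing $f\in\mathcal F_W$. Then $D\le W$, $|X|\le W$ and $\mathbb Q(\mathcal C_f)\ge e^{-W}$.

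**Step 2: exposing $\mathcal C_f$.** Let $Y_0$ be the set of blocked nodes. For unblocked $v\in U$, let $a_v$ be its weighted degree in $I'$, and put $b_v=b_v(\sigma_v)$. The three requirements in $\mathcal C_f$ give
$$
|Y_0|\le CW,\qquad\tau(I)\le CW,\qquad\sum_v\min(1,a_v)\le CW.
$$
The second bound uses Lemma C.2, and the other two use independence over nodes. Since $a_v\ge b_v^0(\sigma_v)$, condition (G4) now yields
$$
\sum_{v\in U\setminus Y_0}(b_v-2a_v/\beta)^+\le CW.\tag{A.11}
$$

Let $Y_1\subseteq U$ consist of $Y_0$, a minimizing cover of $I$, and the nodes with $a_v\ge1$. Then $|Y_1|\le CW$. The pairs of $I$ that avoid $Y_1$ have weight at most $CW$, and $\sum_{v\in U\setminus Y_1}a_v\le CW$.

Expose $\xi_1=\xi\cap Y_1$, and suppose it avoids $Y_0$. For $v\in U\setminus Y_1$, let $c_v$ be the weight of its $I$-pairs to $\xi_1$. By independence,
$$
\mathbb Q(\mathcal C_f\mid\xi_1)\le e^{-c\Sigma},\qquad\Sigma=\sum_{v\in\xi_1}a_v+\sum_{v\in U\setminus Y_1}\min(1,c_v).
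$$
For large $C$, the outcomes with $\Sigma>CW$ therefore contribute at most $e^{-2W}$ to $\mathbb Q(\mathcal C_f)$. Discard them.

Put $Y_2=\{v\in U\setminus Y_1:c_v\ge1\}$. Let $I_0$ consist of the forbidden pairs with one end in $U\setminus(Y_1\cup Y_2)$ and the other end outside $Y_1\setminus\xi_1$. Then $|Y_2|+h(I_0)\le CW$.

Expose all bonds in $I\cup I'$. Let $Y_3$ be the set of nodes in $U\setminus(Y_1\cup Y_2)$ that lie on a bond of $I_0$. By Chernoff's bound, $|Y_3|\le CW$ except with probability $e^{-2W}$. Finally, expose $\xi$ on $Y_2\cup Y_3$. Define
$$
U_*=U\setminus(Y_1\cup Y_2\cup Y_3),\qquad H=(U\setminus U_*)\cup X,\qquad O=(U\setminus Y_1)\cup\xi_1 .
$$
A forbidden bond with an end in $U_*$ must belong to $I$ and have its other end closed. Hence the exposed variables determine whether $\mathcal C_f$ holds. With probability at least $\mathbb Q(\mathcal C_f)-2e^{-2W}\ge\mathbb Q(\mathcal C_f)/2$, it holds together with all the bounds above. Condition on such an exposure. Then
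$$
|H|\le CW,\qquad\xi\subseteq O,\qquad V\setminus T_0\subseteq U_*\cup H .
$$

Let $F$ be the union of three sets of pairs:

1. pairs of $I$ between $U_*$ and $O$;
2. pairs $\{v,u\}$ with $v\in O$ and $\sigma_v(z_u)\ne z'_u$;
3. pairs whose types under $(z,z')$ conflict.

Their weights are at most $h(I_0)$, $\sum_{v\in O}b_v$ and $D$, respectively. By (A.11), $h(F)\le CW$.

The nodes of $U_*$ are unexposed. So are the pairs outside $F$ that join $U_*$ to $U_*\cup T$. We call these variables *free*. They are independent with their original laws.

**Step 3: making $f$ compatible.** Require that no wire lie on a pair of $F$, and that every anchor hosted by $y\in U\setminus U_*$ have label $z_y$. This has probability at least
$$
\big((1-\alpha)^{|H|}e^{-2\alpha h(F)}\big)^{r+1}=e^{-o(W)}.
$$
On this event, give an anchor at $y\notin U_*$ the value $z'_y$, and an anchor at $y\in U_*$ the value $\sigma_y(\zeta)$. The definition of $F$ shows that $f$ is compatible.

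Condition on this event too. In each round, each $y\in H$ independently hosts an anchor of label $z_y$, with probability between $\alpha/K$ and $\alpha$. Wires outside $F$ are unaffected. It remains to show that $\mathcal N\le e^{o(W)}$ with conditional probability at least $1/6$.

**Step 4: initial cells.** Generate the free variables as a union of independent layers:

- a base layer with site probability $\bar\beta^2\rho$ and intensity $\bar\beta^3$;
- $r+1$ layers with both parameters equal to $\alpha$, one for each round;
- a remainder.

This is possible because $r\alpha\to0$.

Complete the base layer with fresh variables to a sample of $\mathbb P^{T_0}_{\bar\beta^2\rho,\bar\beta^3}$. By (G3), with probability at least $1/3$ this sample satisfies $\mathcal G$, has at most $10\Delta$ bonds at each node, and has at most $20h(F)$ bonds in $F$.

Now close $H$ and delete the bonds in $F$. The open nodes of the base layer then form at most $C\Delta W$ components. At most $C\Delta W$ nodes of $U_*\cup T$ are neither open nor joined to an open node by a base bond. Condition on a base layer with these two properties, and call its undominated probes *loose*.

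Attach each dominated closed node of $U_*$ to one component that dominates it, and leave the other closed nodes as singletons. This partitions $U_*$ into at most $C\Delta W$ cells, in the sense of Lemma C.4.

**Step 5: a short record determines each compatible fingerprint.** For each compatible $g$, fix one admissible choice of anchor values. Its record contains the values of all anchors hosted in $H$. We will also *pay* for certain cells and probes, chosen without reference to $g$. For a paid probe $u$, the record contains $g_u$. For a paid cell, it contains the common value of $\sigma^g$ on the nodes of the cell that are open in the final configuration, if there are any.

We declare a cell *settled* once the record is known to determine this common value. Initially all cells are unsettled.

At the start of each of the first $r$ rounds, pay for and settle every unsettled cell $S$ of either of the following kinds.

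* The pairs of $F$ that meet $S$ have weight at least $m$.
* For some $a\ne b$, the set $R=(V_a\cup V_b)\setminus T_0$ satisfies $|R\setminus S|\le4m$.

Unsettled cells will always be unions of earlier unsettled cells, so the paid cells are disjoint. By (G1), $|R|>8m$. Hence these payments number at most $2h(F)/m+K^2=o(W)$ over all rounds.

Let $S$ be another unsettled cell, with root $v$, and fix $a\ne b$. Either $h(v,R\setminus S)\ge4m$, or (G1) gives $|R\cap S|>4m$. In the latter case, (G2) shows that the pairs from $S$ to $R\setminus S$ have cover number at least $4m$.

Remove the pairs of $F$, and split the rest according to their target:
$$
U_*\setminus S,\qquad H\cap V_a,\qquad H\cap V_b .
$$
For one of these targets, either the weight from $v$ or the cover number from $S$ is at least $m$. Call such a target *large*.

If $U_*\setminus S$ is large, then by Lemma C.2 this round's layer makes $S$ point to another cell, with probability $1-e^{-c\alpha^3m}=1-o(1)$.

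Otherwise, every pair $\{a,b\}$ contains a label whose target in $H$ is large. At least $K-1$ labels therefore have large targets. By Lemma C.2, with probability $1-o(1)$ each of these labels has an anchor in $H$ that is wired to the root or to an open node of $S$. The record then gives $K-1$ values of the permutation on $S$, and hence the whole permutation. Declare $S$ settled.

At the end of the round, each unsettled cell that points to another selects one such cell, and we merge as in Lemma C.4. A settled cell in a group of two or more is pointed to, so it has an open node. It therefore settles the whole group. Every remaining unsettled cell either contains two earlier unsettled cells or made no progress.

The expected number of unsettled cells thus falls by a factor of at least $4/3$ in each round. After $r$ rounds it is at most $C\Delta W(3/4)^r=o(W)$. Pay for these cells. The record now determines $\sigma^g$ on $\xi\cap U_*$, and hence $g_u$ for every probe that is not loose.

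The last round handles the loose probes. Pay for those whose $F$-pairs have weight at least $m$; there are $o(W)$ of them. By (G1), any other loose probe $u$ has weight at least $2m$, outside $F$, to nodes of $U_*\cup H$ with label $z_u$. By Lemma C.2, with probability $1-e^{-c\alpha^2m}$ it receives a bond from an open node of $U_*$, or a wire from an anchor in $H$ of label $z_u$. Either one determines $g_u$. Pay for the failures. Their expected number is at most $C\Delta We^{-c\alpha^2m}=o(W)$.

The expected number of anchors in $H$ is at most $(r+1)\alpha|H|=o(W)$. By Markov's inequality, the record has $o(W)$ entries with probability at least $1/2$. Each entry takes at most $K!$ values, and the record determines $g$. Hence $\mathcal N\le e^{o(W)}$, which proves (A.10). ∎

## B Proofs of the results in Section 3

**Proof of Corollary 3.1.** For the first part, use Theorem 2.2 with $\gamma=2$ and the first Borel–Cantelli lemma. For the second, use Theorem 2.1 and the second Borel–Cantelli lemma. ∎

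**Proof of Corollary 3.2.** The edge laws enter the calculations only in Step 2 of Lemma A.1 and in (A.5). Both arguments hold for arbitrary laws. ∎

## C Some technical lemmas

**Lemma C.1.** *Let $(z_v)_{v\in U}$ be independent and uniform on $[K]$. Let $G$ be a graph on $U$ and let $B\subseteq U$. Suppose each $v\in B$ has at least two excluded labels. Suppose each edge has a set of excluded label pairs such that, at either end, there are at least two labels that each exclude at least two labels of the other end. If $\xi$ contains each node independently with probability $\rho=2/K$, then*
$$
P(\text{nothing excluded occurs})\le P(\xi\cap B=\emptyset\text{ and }\xi\text{ spans no edge of }G).
$$

*Proof.* We use induction on $|U|$. If some $v\in B$, drop the constraints on its edges. The left side is then at most $1-\rho$ times the corresponding probability for $U\setminus\{v\}$. The right side factors in exactly this way.

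If $B=\emptyset$, choose a node $v$ with neighborhood $N$. Let $N_a$ be the set of neighbors for which $z_v=a$ excludes at least two labels. By induction, the left side is at most
$$
E\Big[1\{\xi\text{ spans no edge of }G-v\}\cdot\frac1K\sum_a1\{\xi\cap N_a=\emptyset\}\Big].
$$
Each neighbor lies in at least two of the sets $N_a$. The inner average is therefore at most $1-\rho+\rho1\{\xi\cap N=\emptyset\}$, which gives the right side. ∎

**Lemma C.2.** *Let $s,t\in(0,1]$ and all $h_e\le1$. Independently, let each node be active with probability at least $s$, and each $e\in F$ be present with probability at least $1-e^{-th_e}$.*

1. *The probability that no present pair has both ends active is at most $e^{-s^2t\tau(F)/24}$.*
2. *If all pairs of $F$ contain $v$, the probability that no present pair has its other end active is at most $e^{-sth(F)/2}$.*

*Proof.* The second part follows from independence. For the first, maximize $|x|=\sum_{e\in F}x_e$ subject to $0\le x_e\le h_e$ and $\sum_{e\ni v}x_e\le1$. At most $2|x|$ nodes are saturated, and pairs avoiding them have $x_e=h_e$. So $\tau(F)\le3|x|$.

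Lower the probabilities to exactly $s$ and $tx_e/2$. The number of successful pairs then has mean $\lambda=s^2t|x|/2$. Let $\bar\lambda$ be the sum of joint success probabilities over ordered intersecting $(e,e')$, including $e=e'$. Then $\bar\lambda\le2\lambda$. Janson's (1990) inequality bounds the probability of no success by $\exp(-\lambda^2/(2\bar\lambda))\le e^{-\lambda/4}$. ∎

The first part of the next lemma is a standard percolation inequality (Grimmett, 1999, Chapter 2). The second is a variant of Maurey's (1991) tensorization argument.

**Lemma C.3.** *Consider product measures $P$ and $P'$ on $\{0,1\}^N$, with $P(1)=u_i$ and $P'(1)=u_i'$ in coordinate $i$.*

*(i) If $\vartheta\in(0,1]$ and $1-u_i'\ge(1-u_i)^\vartheta$ for all $i$, then $P'(\mathcal C)\ge P(\mathcal C)^\vartheta$ for decreasing events $\mathcal C$.*

*(ii) If $\lambda>0$ and $u_i'\ge e^\lambda u_i$ for all $i$, then $E'e^{\lambda g}\cdot Ee^{-\lambda g}\le1$ for every decreasing $g$ that changes by at most one in each coordinate.*

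*Proof.* For $a\ge b\ge0$ and $x\in[0,1]$, we have $(xa+(1-x)b)^\vartheta\le x^\vartheta a^\vartheta+(1-x^\vartheta)b^\vartheta$. Indeed, the two sides agree at $a=b$, and their derivatives in $a$ are ordered. Induction on $N$ and monotonicity give (i).

For (ii) with $N=1$, put $x=g(0)-g(1)\in[0,1]$. The product equals
$$
(1-u'+u'e^{-\lambda x})(1-u+ue^{\lambda x})\le\exp\big((e^{\lambda x}-1)(u-u'e^{-\lambda x})\big)\le1 .
$$
In general, integrate the first coordinate and set $g_1=\lambda^{-1}\log E_1'e^{\lambda g}$. This function satisfies the same hypotheses, and $E_1e^{-\lambda g}\le e^{-\lambda g_1}$. Induction finishes the proof. ∎

In a percolation configuration, a *cell* is either a singleton or a set whose open nodes form a connected dominating set of it. Its *root* is its only node in the first case, and a chosen open node in the second. A cell $S$ *points* to a disjoint cell $S'$ if a bond joins the root or an open node of $S$ to an open node of $S'$.

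**Lemma C.4.** *A cell remains a cell when nodes are opened or bonds are added, and its open nodes lie in one component. Suppose each cell of a disjoint family selects at most one cell to which it points. Then the union of each connected group under these selections is a cell.*

*Proof.* The first claim is immediate. For the second, no cell points to a closed singleton. In a group of two or more cells, each closed singleton is therefore a leaf and is dominated. All other selections join two open nodes. ∎

**Lemma C.5.** *Under Assumptions 1–3, if $\delta_n(1-\varepsilon)\le1-e^{-\ell^2}$, then*
$$
\delta_n(1-\varepsilon/2)\le e^{-\ell^{0.6}}\delta_n(1-\varepsilon)+n^{-\omega(1)}.
$$

*Proof.* Let $g$ be the least number of nodes and bonds that must be added to obtain $\mathcal G$. Apply Lemma C.3(ii) to the percolations at $1-\varepsilon$ and $1-3\varepsilon/4$, with a constant $\lambda>0$. In the latter, $P(g>\ell^3)\le e^{\ell^2-\lambda\ell^3}$.

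So, except with probability $n^{-\omega(1)}$, this configuration has $g\le\ell^3$ and at most $10\Delta$ bonds at each node. Its components and undominated nodes then give a partition of $V$ into at most $\Delta^2$ cells. It fails $\mathcal G$ with probability at most $\delta_n(1-\varepsilon)$.

Add $r$ layers with site probability and intensity $\alpha$. The result is dominated by the percolation at $1-\varepsilon/2$. Consider a cell $S$ with root $v$ and $|V\setminus S|\ge\mu_n/2$; at most one cell violates this. If $|S|<\mu_n/2$, then $h(v,V\setminus S)\ge\mu_n/2$. Otherwise $\tau(\partial S)\ge\mu_n/2$, by the definition of $\mu_n$.

By Lemma C.2, each layer makes $S$ point to another cell except with probability $e^{-c\ell^{0.7}}$. If there is no exception, merging reduces $k$ cells to at most $\lfloor(k+1)/2\rfloor$. After $r$ layers one cell remains, so $\mathcal G$ holds. The conditional failure probability is at most $r\Delta^2e^{-c\ell^{0.7}}\le e^{-\ell^{0.6}}$. ∎

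**Lemma C.6.** *Suppose every partition of a weighted graph into $k\ge2$ parts has crossing weight at least $Mk\log k$. Then bonds at intensity $t=4/M$ connect the graph with probability at least $3/4$.*

*Proof.* Let $\Xi=\sum_Se^{-th(\partial S)}$, where $S$ ranges over the sets that omit a fixed node. The failure probability is at most $\Xi-1$.

Draw $S$ with probability proportional to its summand, and put $y_e=P(e\in\partial S)$. Take a minimum spanning tree of the complete graph with lengths $y_e$, and list its lengths as $y_1\ge y_2\ge\cdots$. The graph $\{e:y_e\le x\}$ has $k(x)=1+\#\{i:y_i>x\}$ components. Hence
$$
\sum_eh_ey_e\ge M\int_0^1\log\big(k(x)!\big)\,dx=M\sum_iy_i\log(i+1).
$$
The set $S$ is determined by the tree edges it cuts. Its entropy is therefore at most $\sum_i\mathsf H(y_i)$, where $\mathsf H$ is the binary entropy. Since $\log\Xi$ equals this entropy minus $t\sum_eh_ey_e$,
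$$
\log\Xi\le\sum_i\big[\mathsf H(y_i)-4y_i\log(i+1)\big]\le\sum_{i\ge1}\log\big(1+(i+1)^{-4}\big)<0.1 .
$$
Thus $\Xi-1<1/4$. ∎

**Lemma C.7.** *Under Assumptions 1–3 there are constants $C_2$ and $c_2\in(0,1/2)$ with the following property. If $h(v,V_a)\ge d_v/(2K)$ for all $v,a$, then for every $z'$ condition (G4) has probability at least $2c_2$.*

*Proof.* Put
$$
\Lambda=\sum_v\min\{1,\min_\sigma b_v(\sigma)\},\qquad\Lambda_0=\sum_{v\notin T_0}\min\{1,\min_\sigma b_v^0(\sigma)\}\le\Lambda .
$$
The variable $b_v^0(\sigma)$ is at most $b_v(\sigma)$ and has mean $\beta b_v(\sigma)$. So it is at least half its mean with probability at least $\beta/2$. Increasing events are positively correlated under a product measure (Harris, 1960). Hence this holds for all $\sigma$ with probability at least $(\beta/2)^{K!}$, independently of whether $v\in T_0$. It follows that $E\Lambda_0\ge c'\Lambda$ for a constant $c'\in(0,1)$, and so $P(\Lambda_0\ge c'\Lambda/2)\ge c'/2$.

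By Chernoff's bound,
$$
E\Big(b_v(\sigma)-\tfrac2\beta b_v^0(\sigma)\Big)^+\le b_v(\sigma)\exp\Big(-\frac{\beta b_v(\sigma)}{8\max_eh_e}\Big).
$$
For a permutation $\sigma^*$ minimizing $b_v$, this is at most $C\min\{1,b_v(\sigma^*)\}$. Any other $\sigma$ differs from $\sigma^*$ at some label $a$. Then $2b_v(\sigma)\ge b_v(\sigma)+b_v(\sigma^*)\ge h(v,V_a)\ge c\ell$, and the bound is $n^{-\omega(1)}$.

The left side of (G4) thus has mean at most $C\Lambda+1$. By Markov's inequality, it exceeds $4(C\Lambda+1)/c'$ with probability at most $c'/4$. Take $c_2=c'/8$ and $C_2$ large. ∎
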